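# Local PageRank Estimation on Nearly Undirected Graphs: The Price of One-Way Arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

BackMC (Wang, KDD '24) estimates one node's PageRank in an undirected graph with $m$ edges and minimum degree $\delta$ in $O(\sqrt m/\delta)$ time. On directed graphs with $n$ nodes, the same task costs $\Theta(n^{1/2}m^{1/4})$. We determine how far the undirected bound extends to simple directed graphs in which at most $k$ arcs lack their reverse. The bound $k$ is known, and the teleport probability, relative error and failure probability are constants.

With no degree assumption beyond positive out-degrees, the worst-case query complexity for every $1\le k\le m$ is
$$\Theta\Big(\min\big\{\sqrt{km},\ (nm)^{1/3}+k,\ n^{1/2}m^{1/4}\big\}\Big).$$
With a known minimum out-degree $\delta$, there is a threshold at $k=\Theta(\delta^2)$. Below it, $O(\sqrt m/\delta)$ time still suffices. A constant factor above it, provided $k\le n$, every algorithm needs $\Omega(\min(\sqrt m,n/\delta))$ queries. From there up to $k=n$, our upper and lower bounds match up to polylogarithmic factors. In the same ranges we also settle the complexity for algorithms that, like BackMC, never sample a uniformly random node.

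## 1 Introduction

PageRank scores a node by the probability that a short random walk from a uniformly random source ends there. A *local* algorithm estimates the score $\pi(t)$ of one target $t$ after inspecting a small part of the graph. We ask for a $(1\pm c)$-approximation with probability at least $2/3$, for a constant $c\in(0,1)$. Taking medians gives any other constant success probability.

This paper studies graphs that are almost undirected. Call an arc $u\to v$ *one-way* if $v\to u$ is absent. Our inputs are simple directed graphs with $n$ nodes, at most $m$ arcs, all out-degrees at least $\delta$, and at most $k$ one-way arcs. The algorithm knows these four parameters, and the teleport probability is constant.

**Theoretical motivation.** The two extremes are understood. For $k=0$, BackMC is optimal and costs $\Theta(\sqrt m/\delta)$ [1]. For unrestricted directed graphs, the complexity is $\Theta(n^{1/2}m^{1/4})$ [2]. On sparse graphs these are $n^{1/2}$ and $n^{3/4}$. The analysis of BackMC rests on an exact symmetry of random walks, which a single one-way arc can destroy. We ask how much of this symmetry is needed for the factor $\sqrt m$, and how much for the factor $1/\delta$.

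**Practical motivation.** A road network with a few one-way streets, or a friendship graph with a few unreciprocated links, is not covered by undirected guarantees. Our bounds say when such arcs can be tolerated at no cost, and what they cost otherwise.

### 1.1 Our Contributions

Put $N=n/\delta$ and define
$$T=\min\Big\{N,\ \ \frac{\sqrt{km}}{\delta},\ \ (mN)^{1/3}+\min\Big(k,\frac{\sqrt{kn}}{\delta}\Big),\ \ N^{1/2}m^{1/4}\Big\},$$
$$T_{\rm loc}=\min\Big(n,\frac{\sqrt{km}}{\delta}\Big)+\min\Big(\frac{k^2}{\delta^3},\frac{k\sqrt m}{\delta^2},m\Big).$$
Our hard graphs have $\Theta(n)$ nodes and $O(m)$ arcs, and they obey the constraints $\delta$ and $k$ exactly. Below, $c_0$ and $C_0$ are positive constants that depend only on $c$ and the teleport probability.

- **From undirected to directed.** For $\delta=1$ and every $1\le k\le m$, the query complexity is $\Theta(T)$, with no logarithmic gap. It rises, stays flat, rises again and saturates:

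  | Number of one-way arcs | Query complexity |
  |---|---|
  | $1\le k\le n^{2/3}m^{-1/3}$ | $\Theta(\sqrt{km})$ |
  | $n^{2/3}m^{-1/3}\le k\le (nm)^{1/3}$ | $\Theta((nm)^{1/3})$ |
  | $(nm)^{1/3}\le k\le n^{1/2}m^{1/4}$ | $\Theta(k)$ |
  | $n^{1/2}m^{1/4}\le k\le m$ | $\Theta(n^{1/2}m^{1/4})$ |

- **A threshold for the factor $1/\delta$.** If $k\le c_0\delta^2$, the complexity remains $\Theta(\sqrt m/\delta)$. If $C_0\delta^2\le k\le n$, then $\Omega(T)$ queries are necessary and $\tilde O(T)$ time suffices, and here $T\ge\min(\sqrt m,n/\delta)$. For example, take $\delta=n^{1/3}$ and $m=\Theta(n^{4/3})$. Multiplying $k$ by a constant then raises the complexity from $n^{1/3}$ to $n^{2/3}$.

- **Algorithms without random nodes.** Suppose the algorithm can only follow arcs, in either direction, starting from $t$. Then the complexity is $\Theta(T_{\rm loc})$ queries for $\delta=1$ and $1\le k\le m$, and it is $\tilde\Theta(T_{\rm loc})$ for $C_0\delta^2\le k\le n$. In particular, for $\delta=1$, just $\lceil\sqrt m\rceil$ one-way arcs force $\Omega(m)$ queries.

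## 2 Preliminaries

The graph $G=(V,E)$ has no loops or parallel arcs. An undirected edge counts as two opposite arcs. The parameters are integers with $1\le\delta<n$, $n\delta\le m\le n^2$ and $0\le k\le m$. Hidden constants depend only on $\alpha$ and $c$, and $\tilde O$ hides powers of $\log n$.

| Notation | Meaning |
|---|---|
| $\alpha$, $\beta$ | teleport probability in $(0,1)$, and $\beta=1-\alpha$ |
| $d_v^+$, $d_v^-$ | out-degree and in-degree of $v$ |
| $e_v$ | excess $\max(0,d_v^--d_v^+)$ |
| $y(v)$, $S$ | scaled score $n\pi(v)$, and $S=y(t)$ |
| $\varepsilon$ | $c/6$ |
| $C$ | a sufficiently large constant, chosen separately at each use |

At least $e_v$ of the arcs entering $v$ are one-way, so $\sum_v e_v\le k$.

### 2.1 PageRank

An *$\alpha$-discounted walk* stops with probability $\alpha$ before each step, and otherwise follows a uniformly random out-arc. A *forward walk* is such a walk from a uniformly random node. It ends at $v$ with probability $\pi(v)$. Hence $\sum_v y(v)=n$ and
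$$y(v)=\alpha+\beta\sum_{u\to v}\frac{y(u)}{d_u^+}.\tag{1}$$
In particular $y\ge\alpha$. The in-neighbors of $t$ are distinct, so their out-degrees sum to at most $m$. As in [1, 4], the Cauchy–Schwarz inequality gives
$$S\ge\alpha+\alpha\beta\,(d_t^-)^2/m.\tag{2}$$

We use the following form of Chebyshev's inequality, which we call *averaging*. If a random variable has variance $O(\lambda S^2)$, then the mean of $O(\lceil\lambda\rceil)$ independent copies is within $\varepsilon S$ of its expectation with probability $0.9$. The hypothesis holds whenever the variable lies in $[0,O(\lambda S)]$ and has mean at most $S$.

### 2.2 Personalized PageRank

Give a walk $x_0\to\dots\to x_\ell$ the weight $\prod_{i<\ell}\beta/d^+_{x_i}$. Let $\pi(u,v)$ be the probability that an $\alpha$-discounted walk from $u$ ends at $v$. It equals $\alpha$ times the total weight of the walks from $u$ to $v$. So the walks ending at $v$ have total weight $y(v)/\alpha$.

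For a set $U\subseteq V$, let $w_v(u)$ be the total weight of the walks from $u$ to $v$ that have length at least one and all interior nodes in $U$.

**Lemma 1.** For every $U\subseteq V$ and $v\in V$,
$$y(v)=\alpha+\alpha\sum_{u\in U}w_v(u)+\sum_{u\notin U}w_v(u)\,y(u).\tag{3}$$
Moreover,
$$\sum_u w_v(u)\le \frac{y(v)}\alpha,\qquad \max_u\, d_u^+w_v(u)\le\frac{y(v)}{\alpha},\qquad \sum_u d_u^+w_v(u)\le\frac{\sqrt m\,y(v)}{\alpha}.\tag{4}$$

*Proof.* Cut each walk ending at $v$ at its last non-final position outside $U$. The walks that have such a position give the last sum in (3), and the remaining walks give the first two terms.

The first bound in (4) is immediate. For the second, delete the first arc of each walk counted by $w_v(u)$. There are no parallel arcs, so this yields distinct walks ending at $v$, and it multiplies each weight by $d_u^+/\beta$. For the third, Cauchy–Schwarz and the first two bounds give
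$$\Big(\sum_u d_u^+w_v(u)\Big)^2\le m\sum_u d_u^+w_v(u)^2\le m\,(y(v)/\alpha)^2.\qquad\square$$

Identity (3) is a form of the subgraph decomposition of [3]. The last bound in (4) is a form of the key inequality of [2].

### 2.3 Computational Model

We use the arc-centric model of [1, 2]. At unit cost, an algorithm may ask for the in-degree, the out-degree, the $i$-th in-neighbor or the $i$-th out-neighbor of a node. That node must be $t$ or one returned earlier. A further query, JUMP, returns a uniformly random node. Adjacency lists are in arbitrary order. Time is measured on a RAM with unit-cost arithmetic.

## 3 Related Work

| Graph class | Worst-case bound | Source |
|---|---|---|
| directed | $O(n)$ | Monte Carlo [11] |
| directed | $\Omega((nm)^{1/3})$ | [3] |
| directed | $\Theta(n^{1/2}m^{1/4})$ | [2] |
| undirected | $\tilde O(\sqrt m)$ | SetPush [4] |
| undirected | $\Theta(\sqrt m/\delta)$ | BackMC [1] |
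| Eulerian | $O(\sqrt m/\delta)$ | [5] |
| $k\le c_0\delta^2$ | $\Theta(\sqrt m/\delta)$ | this paper |
| $C_0\delta^2\le k\le n$ | $\tilde\Theta(T)$ | this paper |
| $\delta=1$, $1\le k\le m$ | $\Theta(T)$ queries | this paper |

On directed graphs, the optimal algorithm combines backward exploration with forward walks [2, 12]. Thorup, Wang, Wei and Yang [7] settle the dependence on the maximum degrees up to logarithmic factors. Thorup and Wang [8] prove instance-wise lower bounds. Those concern algorithms that must be correct on all directed graphs, so they do not apply directly under a promise on $k$.

On undirected graphs, Bertram and Jensen [6] determine the effect of additional query types. Kwok, Wei and Yang [5] extend BackMC to Eulerian graphs, where every $e_v$ is zero, and sharpen its dependence on $\alpha$. Theirs is the closest result to ours, and it requires exact balance at every node. We know of no earlier bounds in terms of the number of one-way arcs.

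## 4 Algorithm

**Theorem 1.** There is a constant $c_0>0$ such that $\pi(t)$ can be $(1\pm c)$-approximated with probability at least $2/3$ at the following expected costs.

1. If $k\le c_0\delta^2$: time $O(\sqrt m/\delta)$, without JUMP.
2. If $\delta^2\le k\le n$: time $\tilde O(T)$, or time $\tilde O(T_{\rm loc})$ without JUMP.
3. If $\delta=1$ and $1\le k\le m$: $O(T)$ queries, or $O(T_{\rm loc})$ queries without JUMP.

The first ingredient is the walk of BackMC, run against the direction of the arcs. It may be killed at nodes whose in-degree is smaller than their out-degree.

> **Algorithm 1: BalancedWalk$(u)$.** Set $v\gets u$ and repeat:
> 1. With probability $\alpha$, return $1/d_v^+$.
> 2. With probability $1-\min(1,d_v^-/d_v^+)$, return $0$.
> 3. Replace $v$ by a uniformly random in-neighbor of $v$.

This takes $O(1)$ expected time and returns a value in $[0,1/\delta]$. Let $b(u)$ be its expected output, and put
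$$y_0(u)=d_u^+b(u),\qquad y_1=y-y_0.$$
We will see that $y_1$, the part of the score that the walk misses, has total mass $O(k/\delta)$.

The second ingredient recovers this mass where it matters. Fix $R\ge1$ and put $\sigma=R\delta$. A *setup* consists of three things:

- a set $U$ of nodes through which we push;
- a substitute score $\hat y(u)$ for each $u\notin U$;
- a set $H\subseteq V\setminus U$ whose out-arcs are read in advance.

For $u\notin U$ put $r(u)=\hat y(u)/d_u^+$. For every node $v$ put $A(v)=\alpha+\beta\sum_{h\in H,\,h\to v}r(h)$. We use two setups.

- **Local setup** (for $k\ge\delta^2$). Take $R=k/(\varepsilon\alpha^2\delta^2)$, $U=\{u:d_u^+\le\sigma\}$, $\hat y=y_0$ and $H=\emptyset$. Nothing is computed in advance. The value $r(u)=b(u)$ is unknown but can be sampled.

- **Global setup** (for $k\le n$ and any $1\le R\le N$). Draw two independent batches of $\lceil C(n/\sigma)\log n\rceil$ forward walks. Let $y'(u)$ and $\hat y(u)$ be $n$ times the fractions of the two batches that end at $u$. Take
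$$U=\{u:d_u^+\le\sigma,\ y'(u)\le\sigma\},\qquad H=\{u\notin U:r(u)>4R\}.$$
Read all out-arcs of $H$ and tabulate $A$ at their heads.

In both setups, membership in $U$ is tested by one degree query and at most one dictionary lookup.

> **Algorithm 2: SampledPush$(\eta)$.** Set $Z\gets0$ and $z_0(t)\gets1$; all other $z_\ell(v)$ are $0$. Let $L=\lceil C\log n\rceil$. For $\ell=0,\dots,L-1$ and each $v$ with $z_\ell(v)>0$:
> 1. Add $z_\ell(v)A(v)$ to $Z$.
> 2. Pick each arc $u\to v$ independently with probability $p=\min(1,z_\ell(v)/\eta)$.
> 3. For each picked arc with $u\in U$, add $\beta z_\ell(v)/(p\,d_u^+)$ to $z_{\ell+1}(u)$.
> 4. For each picked arc with $u\notin U\cup H$, add $\beta z_\ell(v)\hat r/p$ to $Z$. In the global setup, $\hat r=r(u)$. In the local setup, $\hat r$ is the mean of $\lceil z_\ell(v)/(\eta R)\rceil$ fresh calls to BalancedWalk$(u)$.
>
> Return $Z$.

Step 2 takes $O(1+p\,d_v^-)$ expected time using geometric skips.

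### 4.1 Analysis

**Lemma 2.** We have $0\le y_0(v)\le d_v^+/\delta$ and $y_1(v)\ge0$ for all $v$, and $\sum_v y_1(v)\le k/(\alpha\delta)$.

*Proof.* The first claim follows from $0\le b\le1/\delta$. Let $g_v=\min(1,d_v^+/d_v^-)$, with $g_v=1$ if $d_v^-=0$. Conditioning on the first iteration of Algorithm 1 gives
$$y_0(v)=\alpha+\beta g_v\sum_{u\to v}\frac{y_0(u)}{d_u^+}.\tag{5}$$
Subtracting (5) from (1) gives
$$y_1(v)=f(v)+\beta\sum_{u\to v}\frac{y_1(u)}{d_u^+},\qquad\text{where } f(v)=\beta(1-g_v)\sum_{u\to v}b(u).$$
Since $(1-g_v)d_v^-=e_v$, we have $0\le f(v)\le e_v/\delta$. The unique solution of this system is
$$y_1(u)=\frac1\alpha\sum_v f(v)\,\pi(v,u).\tag{6}$$
It is nonnegative and sums to $\sum_v f(v)/\alpha\le k/(\alpha\delta)$. $\square$

By (1) we can write $S=S_0+S_1$, where
$$S_0=\alpha+\beta\sum_{u\to t}b(u),\qquad S_1=\beta\sum_{u\to t}\frac{y_1(u)}{d_u^+}\le\frac{k}{\alpha\delta^2}.\tag{7}$$

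**Lemma 3.** The following estimates can be computed with additive error $\varepsilon S$ and success probability $0.9$.

- (a) $S_0$, in expected time $O(\sqrt m/\delta)$ without JUMP.
- (b) $S_1$, in expected time $O(N)$, if $k\le n$.

*Proof.* (a) If $d_t^-=0$, then $S_0=\alpha$. Otherwise run BalancedWalk from a random in-neighbor of $t$ and multiply the output by $\beta d_t^-$. The result has mean $S_0-\alpha$. It is at most $d_t^-/\delta$, which is $O(S\sqrt m/\delta)$ by (2). Averaging finishes the proof, since $\sqrt m\ge\delta$.

(b) Run a forward walk. Each time it enters a node $v$ along an arc, interrupt it with probability $1-g_v$. The expected numbers of uninterrupted visits, multiplied by $\alpha n$, satisfy (5), so they equal $y_0$. Hence the walk is interrupted at $v$ with probability $f(v)/(\alpha n)$.

If this happens, start $\delta$ independent $\alpha$-discounted walks from $v$. Let $X$ be $n$ times the fraction of them that take at least one step and end at $t$. If there is no interruption, let $X=0$.

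Each of the $\delta$ walks is counted with probability
$$p_v=\sum_{u\to t}\pi(v,u)\,\beta/d_u^+\le1/\delta.$$
By (6) and (7), $\mathbb E X=\sum_v f(v)p_v/\alpha=S_1$. Given an interruption at $v$, the second moment of $X$ is at most $n^2(p_v^2+p_v/\delta)\le2n^2p_v/\delta$. Therefore $\mathbb E X^2\le2NS_1=O(NS^2)$.

One sample costs $O(1+\delta\sum_v f(v)/n)=O(1+k/n)=O(1)$ in expectation, so averaging proves the claim. $\square$

The cost of Algorithm 2 has three parts. Each will be matched by a hard instance in Section 5. Define
$$B_1(R)=\min(n,\sqrt{mR}),\quad B_2(R)=\min(k,\,kR/\delta,\,R\sqrt m),\quad B_3(R)=\min(R^2\delta,\,R\sqrt m,\,m),$$
and let $B=B_1+B_2+B_3$.

**Lemma 4.** We can $(1\pm c)$-approximate $S$ with probability at least $2/3$:

- (a) in time $\tilde O(B(k/\delta^2))$ without JUMP, if $k\ge\delta^2$;
- (b) in time $\tilde O(B(R)+N/R)$, if $k\le n$ and $1\le R\le N$.

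*Proof.* We use the local setup for (a) and the global setup for (b).

For every $v\in V$, let $\tilde y(v)$ be the right-hand side of (3) with $\hat y$ in place of $y$. Extend $r$ to $U$ by $r(u)=\tilde y(u)/d_u^+$. Splitting off the last arc of each walk gives
$$\tilde y(v)=\alpha+\beta\sum_{u\to v}r(u)=A(v)+\beta\sum_{u\to v,\ u\notin H}r(u).\tag{8}$$

*The setups.* We first show that
$$|\tilde y(v)-y(v)|\le\varepsilon y(v)\ \text{ for all }v,\qquad r(u)=O(R)\ \text{ for all }u\notin H.\tag{9}$$

In the local setup, (4) and Lemma 2 give
$$0\le y(v)-\tilde y(v)=\sum_{u\notin U}w_v(u)y_1(u)\le\frac{y(v)}{\alpha\sigma}\cdot\frac{k}{\alpha\delta}=\varepsilon y(v).$$
Also $r(u)\le y(u)/d_u^+\le1/\delta+k/(\alpha\delta^2)=O(R)$ for every $u$.

In the global setup, Chernoff bounds show that, with high probability, both $y'(u)$ and $\hat y(u)$ are within $\frac12\max(y(u),\sigma)$ of $y(u)$ for all $u$. Fix a first batch with this property. Then $y(u)\le2\sigma$ on $U$, and each $u\notin U$ has $d_u^+>\sigma$ or $y(u)\ge\sigma/2$. Using (4) in the first case and (3) in the second, we get
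$$w_v(u)\le \frac{2y(v)}{\alpha\sigma}\qquad\text{for all }u\notin U.$$

Each walk of the second batch therefore adds at most $2y(v)/(\alpha C\log n)$ to $\tilde y(v)$. By (3), $\mathbb E\,\tilde y(v)=y(v)$. Another Chernoff bound gives the first part of (9) with high probability. It follows that $r(u)\le4\sigma/\delta=4R$ on $U$. Outside $U\cup H$, the same bound holds by the definition of $H$.

Each $h\in H$ has $\hat y(h)>4Rd_h^+\ge4\sigma$, and hence $y(h)\ge2Rd_h^+$. By Lemma 2, $y_1(h)\ge Rd_h^+$, so
$$\sum_{h\in H}d_h^+\le \frac{k}{\alpha\delta R}=O(N/R).$$
The global setup thus takes $\tilde O(N/R)$ time. From now on we assume (9).

*Accuracy of one run.* Let $Z_\ell$ be the value of $Z$ before round $\ell$, and put
$$Y_\ell=Z_\ell+\sum_v z_\ell(v)\,\tilde y(v).$$
Condition on the rounds before $\ell$. Then $Y_{\ell+1}$ equals $Z_\ell+\sum_v z_\ell(v)A(v)$ plus one independent term $X_{uv}\ge0$ for each arc $u\to v$ with $u\notin H$. That term has mean $\beta z_\ell(v)r(u)$. By (8), $(Y_\ell)$ is a martingale, and $Y_0=\tilde y(t)\le2S$.

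We claim that $\operatorname{Var}X_{uv}=O(\eta R)\,\mathbb E X_{uv}$. If $p<1$, this holds because $X_{uv}=O(\eta R)$. If $p=1$, the only randomness comes from $\hat r$ in the local setup. There $\hat r$ averages at least $z_\ell(v)/(\eta R)$ values in $[0,1]$, so its variance is at most $r(u)\eta R/z_\ell(v)$, and the claim follows.

Summing over arcs and rounds gives $\operatorname{Var}Y_L=O(L\eta RS)$. Also $Y_L-Z\ge0$, and $\mathbb E[Y_L-Z]\le2n\beta^L$ because $\mathbb E z_L(v)\le\beta^L$.

Now take a guess $\gamma$ for $S$ and set $\eta=\gamma/(CRL)$.

- If $\gamma\le20S$, the inequalities of Chebyshev and Markov give $|Z-S|\le3\varepsilon S$ with probability $0.9$.
- If $\gamma>20S$, then $Z<\gamma$ with probability $0.9$, since $\mathbb EZ\le2S$.

We try $\gamma=n,n/2,n/4,\dots$ in turn. For each guess we take the median of $O(\log n)$ runs, and we output the first median that is at least its guess. With high probability, the search stops at some $\gamma\in(S/4,20S]$ and its output is accurate.

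*Cost of one run.* For $\gamma>S/4$ we have $1/\eta=\tilde O(R/S)$. Round $0$ picks $d_t^-\min(1,1/\eta)$ arcs in expectation. By (2), this is $\tilde O(\min(d_t^-,mR/d_t^-))=\tilde O(B_1(R))$.

Put $\bar z_\ell=\mathbb E z_\ell$. For $\ell\ge1$ it vanishes outside $U$. For $v\in U$, it is the weight of the length-$\ell$ walks counted by $w_t(v)$. So $\sum_v\bar z_\ell(v)\le S/\alpha$. Also $\bar z_\ell(v)\le1/\delta$, because the last step reaches $t$ with probability at most $1/\delta$.

On $U$ we have $d_v^-\le\sigma+e_v$. By concavity, the expected number of arcs picked in round $\ell\ge1$ is at most
$$\sum_{v\in U}(\sigma+e_v)\min\Big(1,\frac{\bar z_\ell(v)}\eta\Big)\le\frac{\sigma S}{\alpha\eta}+k\min\Big(1,\frac1{\delta\eta}\Big)=\tilde O\big(R^2\delta+\min(k,kR/\delta)\big).$$
For every $\ell\ge0$, extending each walk backward by one arc and applying (4) gives
$$\sum_v d_v^-\bar z_\ell(v)\le\frac1\beta\sum_u d_u^+w_t(u)=O(S\sqrt m).\tag{10}$$
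So the expected number of picked arcs is also $\tilde O(R\sqrt m)$, and it never exceeds $m$. Together these three bounds give $\tilde O(B_2(R)+B_3(R))$ for each round $\ell\ge1$.

Every node processed after round $0$ was reached by a picked arc. By (10), the calls to BalancedWalk beyond one per picked arc number $\tilde O(\sqrt m)=\tilde O(B_1(R))$ in expectation. A run therefore takes expected time $\tilde O(B(R))$.

Finally, we abort the whole computation if it exceeds a large constant multiple of the resulting bound. By Markov's inequality, this adds at most $0.1$ to the failure probability. $\square$

To remove the logarithms from the query bounds when $\delta=1$, we replace sampled pushes by exact exploration.

**Lemma 5.** For any integer $\sigma\ge1$, using $O(d_t^-+\sigma^2+k)$ queries and no JUMP, we can find a set $U$ and all values $w_t(u)$, such that $w_t(u)\le S/(\alpha\sigma)$ for every $u\notin U$.

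*Proof.* The function $w_t$ is determined by the in-lists of $U\cup\{t\}$ and the out-degrees of the nodes on these lists.

Start from $U_0=\emptyset$. For $i=0,\dots,\sigma-1$, compute $w_t$ for $U_i$. Among the nodes outside $U_i$ of out-degree at most $\sigma$, let $u_i$ have the largest value $\mu_i=w_t(u_i)$, and set $U_{i+1}=U_i\cup\{u_i\}$. If no such node has a positive value, return $U_i$ at once. Otherwise, at the end, return the $U_i$ with the smallest $\mu_i$.

The $u_i$ are distinct, so $\sum_i\mu_i\le S/\alpha$. This proves the bound for nodes of out-degree at most $\sigma$. For all other nodes it follows from (4). The lists read have total length at most $d_t^-+\sum_i(\sigma+e_{u_i})\le d_t^-+\sigma^2+k$. $\square$

**Proof of Theorem 1.**

*Part 1.* Take $c_0=\varepsilon\alpha^2$. By (7), $S_1\le\varepsilon\alpha\le\varepsilon S$, so Lemma 3(a) suffices.

*Part 2.* At $R=k/\delta^2$ we have $B_2\le B_3$ and $B_1+B_3=T_{\rm loc}$. So Lemma 4(a) gives the bound without JUMP.

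With JUMP, Lemma 3 gives time $O(N)$, since $\sqrt m/\delta\le N$. If $N\le\sqrt m$, then $T=N$ and we are done. Assume $N>\sqrt m$, and consider the other three terms of $T$.

- Take $R=N^{1/2}m^{-1/4}$. Since $B(R)\le3R\sqrt m$, Lemma 4(b) gives time $\tilde O(N^{1/2}m^{1/4})$.

- Let $Q=(mN)^{1/3}+\min(k,\sqrt{kn}/\delta)$. We may assume $Q\le N$, and we take $R=N/Q$. From $Q^3\ge mN$ we get $\sqrt{mR}\le Q$ and $R^2\delta=nN/Q^2\le Q$. Moreover, either $k\le Q$, or $Q\ge\sqrt{kn}/\delta$ and so $kR/\delta=kn/(\delta^2Q)\le Q$. Lemma 4(b) gives time $\tilde O(Q)$.

- If $k^3\le m\delta^4$, then $T_{\rm loc}\le2\sqrt{km}/\delta$. Otherwise $(\sqrt{km}/\delta)^3>m^2/\delta\ge mN$, so $Q\le2\sqrt{km}/\delta$. In both cases time $\tilde O(\sqrt{km}/\delta)$ has already been achieved.

*Part 3, without JUMP.* If $d_t^-\ge C\sqrt{km}$, then (2) and (7) give $S_1\le\varepsilon S$, and Lemma 3(a) suffices.

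Otherwise apply Lemma 5 with $\sigma=\lceil k/(\varepsilon\alpha^2)\rceil$. This costs $O(\min(n,\sqrt{km})+k^2)$ queries. Only the last sum in (3) is now unknown. By Lemma 2, replacing $y$ by $y_0$ changes that sum by at most $\varepsilon S$.

Let $W=\sum_{u\notin U}d_u^+w_t(u)$, which is $O(S\sqrt m)$ by (4). If $W=0$, the sum is zero. Otherwise draw $u\notin U$ with probability $d_u^+w_t(u)/W$, and multiply the output of BalancedWalk$(u)$ by $W$. The result is at most $W$ and has mean $\sum_{u\notin U}w_t(u)y_0(u)\le S$. Averaging needs $O(\sqrt m)$ samples.

By storing all answers we never make more than $O(m)$ queries. The total is $O(T_{\rm loc})$.

*Part 3, with JUMP.* We first achieve $O((nm)^{1/3}+k)$. If $d_t^->(nm)^{1/3}$, then $n/S=O((nm)^{1/3})$ by (2). It then suffices to count how many of $O((nm)^{1/3})$ forward walks end at $t$.

Otherwise apply Lemma 5 with $\sigma=\lceil n^{1/3}\rceil$. For the endpoint $u$ of a forward walk, consider $n\,w_t(u)\mathbf 1[u\notin U]$. Its mean is the last sum in (3), and it is $O(Sn/\sigma)$. Averaging needs $O(n^{2/3})$ walks, which gives the claimed total.

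If $k\le m^{1/3}$, then $T_{\rm loc}=O(\sqrt{km})$. Otherwise $(nm)^{1/3}+k=O(\sqrt{km})$. Finally, [2, Theorem 1.4] gives a $(1\pm c)$-approximation with any constant success probability in expected time $O(n^{1/2}m^{1/4})$, on every directed graph with positive out-degrees. For $\delta=1$, $T$ is the smallest of these three bounds. $\square$

**Remark.** The proof uses one-way arcs only through $\sum_v e_v\le k$. Theorem 1 therefore also holds for nearly Eulerian graphs, whose total excess is at most $k$.

### 4.2 Comparison with Previous Methods

When every $e_v$ is zero, Algorithm 1 is the estimator of [1, 5]. Lemma 2 then reduces to the bound $y(v)\le d_v^+/\delta$; see [10] for the domination of PageRank by degree on undirected graphs.

Several components of Algorithm 2 are borrowed. Pushing along a random subset of arcs comes from SetPush [4]. Setting aside nodes of large estimated score is the blacklisting of [3], which [7] develops for randomized propagation. Treating high-degree neighbors of $t$ separately appears in [6]. The greedy exploration in Lemma 5 follows [3].

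The new ingredient is the decomposition $y=y_0+y_1$. It bounds what backward walks miss, limits the out-arcs of $H$ to $O(N/R)$, and gives the interrupted-walk estimator of Lemma 3(b).

## 5 Lower Bounds

**Theorem 2.** There is a constant $C_0$ such that the following holds for all sufficiently large $n$. Consider simple graphs with $\Theta(n)$ nodes, $O(m)$ arcs, minimum out-degree $\delta$ and at most $k$ one-way arcs. Any algorithm that $(1\pm c)$-approximates $\pi(t)$ with probability at least $2/3$ on all of them makes, on one of them, the following expected number of queries.

1. $\Omega(\sqrt m/\delta)$, for every $k\ge0$.
2. $\Omega(T)$, and $\Omega(T_{\rm loc})$ if it does not use JUMP, provided that either $C_0\delta^2\le k\le n$, or $\delta=1$ and $1\le k\le m$.

Part 1 is due to Wang [1]. We include a short proof that needs no isolated nodes. Part 2 is new.

We outline the proof first. A gadget containing $t$ sits beside a large background of small cliques. We redirect $O(R\delta^2)$ background arcs into one hidden *hub*, so that each of its out-arcs carries score $\Omega(R)$. We then connect the hub to the gadget. Noticing the change from the background takes $\Omega(N/R)$ queries. Noticing it from inside the gadget takes $\Omega(B_i(R))$ queries, with one gadget for each $i$.

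Hiding a node of large score behind an unread arc is the approach of [2, 3, 8], and degree-preserving swaps are used in [6, 9]. Our task is to do this with few one-way arcs while keeping every out-degree at least $\delta$.

Fix an integer $\Gamma$ with $\alpha^2\beta^3\Gamma>(1+c)/(1-c)$, and put $C_0=12\Gamma$. The *background* consists of $\lceil n/\delta\rceil$ disjoint undirected cliques on $\delta+1$ nodes each. It has between $n$ and $4n$ nodes and at most $4m$ arcs.

**Lemma 6.** Let $G_0$ be a fixed graph and $G_1$ a random graph on the same nodes. Suppose the score of $t$ in $G_1$ always exceeds $(1+c)/(1-c)$ times its score in $G_0$. Suppose also that each query an algorithm can make on $G_0$ has a different answer in $G_1$ with probability at most $p$. If the algorithm is correct on these graphs, it makes at least $1/(3p)$ queries on $G_0$ in expectation.

*Proof.* Run it on both graphs with the same coins and the same JUMP answers. With probability at least $1/3$ both outputs are accurate, and then they differ. This requires some query of the run on $G_0$ to have a changed answer. That run is independent of $G_1$, so the probability of this event is at most $p$ times its expected number of queries. $\square$

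**Lemma 7.** Let $k\le n$, let $R$ be an integer with $1\le R\le k/(C_0\delta^2)$, and let $i\in\{1,2,3\}$. On the class of Theorem 2, every algorithm needs $\Omega(\min(B_i(R),N/R))$ queries. Without JUMP, it needs $\Omega(B_i(R))$ queries.

*Proof.* Each gadget has $a$ nodes called *receivers*. Each receiver has $q$ designated in-arcs called *ports*. The gadget also specifies an integer $j\le\min(a,\delta)$. The cliques and complete bipartite graphs below are undirected.

- **Gadget 1.** Let $D=\lceil\min(\sqrt{m/R},\,n/R)\rceil$. Since $R\delta^2\le n\le m$, we have $D\ge\delta$. Take $K_{RD,D}$, with $t$ on the side of size $D$. The only receiver is $t$, all its in-arcs are ports, and $j=1$. Thus $aq/j=RD\ge B_1(R)$.

- **Gadget 2.** Let $j=\lceil\delta/R\rceil$ and $a=Rj$, so $\delta\le a\le R+\delta$. Take $K_{a,\delta}$, with $t$ on the side of size $\delta$. The receivers are the $a$ neighbors of $t$. Add a clique on $M+1$ nodes, where $M=\lceil\sqrt m\rceil$. Let $q=\min(M,\lfloor k/(2a)\rfloor)\ge1$, and let $q$ of the clique nodes each send a one-way arc to every receiver. These arcs are the ports. Since $R/a\ge\frac12\min(1,R/\delta)$, we have $aq/j=Rq=\Omega(B_2(R))$.

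- **Gadget 3.** Let $D=\min(R\delta,\lceil\sqrt m\rceil)\ge\delta$ and $j=\lceil D/R\rceil$. Take $K_{D,D}$, containing $t$. The receivers are the neighbors of $t$, and all their in-arcs are ports. Thus $aq/j=D^2/j\ge\frac12\min(DR,D^2)=\Omega(B_3(R))$.

Each gadget has $O(n)$ nodes, $O(m)$ arcs, out-degrees at least $\delta$, and at most $k/2$ one-way arcs. Let $G_0$ be the disjoint union of the gadget and the background.

*The modification.* Put $s=\Gamma R\delta$. Then $s\delta\le k/12\le n/12$, so the background has at least $s+1$ cliques. We obtain $G_1$ in three steps.

1. Choose $s+1$ distinct background cliques, and one node in each, uniformly at random. The first node is the hub $h$, and the others are *donors*.
2. Redirect to $h$ every arc that enters a donor.
3. Choose $j$ distinct receivers $v_1,\dots,v_j$ uniformly at random, and a uniformly random port $x_l\to v_l$ of each. Let $h\to u_1,\dots,h\to u_j$ be the first $j$ out-arcs of $h$. Replace $x_l\to v_l$ and $h\to u_l$ by $x_l\to u_l$ and $h\to v_l$.

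Every changed arc keeps its position in its tail's out-list. In step 2, the donors' in-lists become empty and the hub's in-list is extended. In step 3, each new tail takes the position of the old tail in the in-list.

The graph $G_1$ is simple, because the donors and the hub lie in different cliques, the $v_l$ are distinct, and the $u_l$ are distinct. No out-degree changes. Redirecting one arc creates at most two one-way arcs, so we create at most $2s\delta+4j\le6s\delta\le k/2$ of them. Both $G_0$ and $G_1$ therefore belong to the class.

*The scores are separated.* Write $y$ and $y^*$ for the scaled scores in $G_0$ and $G_1$. The hub has $s\delta$ new in-neighbors, each of out-degree $\delta$. By (1),
$$y^*(h)\ge\alpha\beta s=\alpha\beta\Gamma R\delta.$$
Equation (1) also shows that the scaled scores in a component do not depend on the other components. We can therefore apply Lemma 2 to a gadget alone.

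In Gadget 1, Lemma 2 with $k=0$ and minimum degree $D$ gives $y(t)\le R$. The new arc $h\to t$ gives $y^*(t)\ge\beta y^*(h)/\delta$.

In Gadget 2, put $\rho(v)=y(v)/d_v^+$. No arc enters the added clique from outside. At a clique node where $\rho$ is largest, (1) gives $M\rho\le\alpha+\beta M\rho$. So $\rho\le1/M$ on the clique, and the ports add at most $\beta q/M\le\beta$ to the score of each receiver.

At a node $v$ of the bipartite part where $\rho$ is largest, (1) now gives $d_v^+\rho\le1+\beta d_v^+\rho$. So $\rho\le1/(\alpha\delta)$ on that part, and $y(t)\le Rj/(\alpha\delta)$. The $j$ paths $h\to v_l\to t$ give $y^*(t)\ge\beta^2jy^*(h)/\delta^2$.

Gadget 3 is regular, so $y(t)=1$. The $j$ paths $h\to v_l\to t$ give $y^*(t)\ge\beta^2jy^*(h)/(\delta D)\ge\beta^2y^*(h)/(R\delta)$.

In all three cases,
$$\frac{y^*(t)}{y(t)}\ge\frac{\alpha\beta^2\,y^*(h)}{R\delta}\ge\alpha^2\beta^3\Gamma>\frac{1+c}{1-c}.$$

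*The change is hard to see.* A query at a gadget node changes its answer only if it reads a chosen port, from either end. This has probability at most $j/(aq)$.

A query at a background node changes its answer only if that node, or the neighbor returned in $G_0$, is the hub or a donor. This has probability at most $2(s+1)/n=O(R/N)$.

Lemma 6 gives the first claim. An algorithm without JUMP never reaches the background of $G_0$, which gives the second. $\square$

**Proof of Theorem 2.**

*Part 1.* We may assume $\sqrt m\ge3\Gamma\delta$, since otherwise the bound is constant. Let $G_0$ consist of the background and a copy of $K_{D,D}$ containing $t$, where $D=\lceil\sqrt m\rceil$.

Choose $\Gamma\delta$ edges $\{t,x_l\}$ uniformly at random. The background contains a matching of size at least $n/3\ge\Gamma\delta$. Fix a matching with $\Gamma\delta$ edges, and let the edges $\{u_l,v_l\}$ be its image under a uniformly random automorphism of the background. Replace $\{t,x_l\}$ and $\{u_l,v_l\}$ by $\{t,u_l\}$ and $\{x_l,v_l\}$, keeping list positions.

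The graph stays simple and undirected, with the same degrees. The scaled score of $t$ rises from $1$ to at least $\alpha\beta\Gamma$. Each query changes its answer with probability at most $\max(\Gamma\delta/D,\,2\Gamma/n)=O(\delta/\sqrt m)$. Lemma 6 applies.

*Part 2.* First let $C_0\delta^2\le k\le n$. Without JUMP, apply Lemma 7 with $R=\lfloor k/(C_0\delta^2)\rfloor$. This gives $\Omega(B_1(R)+B_3(R))=\Omega(T_{\rm loc})$.

With JUMP, take
$$R=\big\lfloor\min\big(k/(C_0\delta^2),\ N/T\big)\big\rfloor\ge1.$$
Then $N/R\ge T$, so it suffices to show that some $B_i(R)$ is $\Omega(T)$. Recall that $T\le N\le n$.

If the minimum is attained by its first argument, then $\sqrt{mR}=\Omega(\sqrt{km}/\delta)$, so $B_1(R)=\Omega(T)$. Otherwise $R=\Theta(N/T)$, and there are two cases.

- If $T\le2(mN)^{1/3}$, then $\sqrt{mR}=\Omega(\sqrt{mN/T})=\Omega(T)$. So $B_1(R)=\Omega(T)$.

- If $T>2(mN)^{1/3}$, the third term in the definition of $T$ gives $T\le2\min(k,\sqrt{kn}/\delta)$. Hence $k=\Omega(T)$ and $kR/\delta=\Omega(kn/(\delta^2T))=\Omega(T)$. The fourth term gives $R\sqrt m=\Omega(N\sqrt m/T)=\Omega(T)$. So $B_2(R)=\Omega(T)$.

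It remains to treat $\delta=1$ with $k<C_0$ or $k>n$. If $k<C_0$, both $T$ and $T_{\rm loc}$ are $O(\sqrt m)$, and Part 1 applies. If $k>n$, both have the same values as for $k=n$, and the class of graphs only grows. $\square$

## 6 Conclusion

For $\delta=1$, we have determined the query complexity of local PageRank estimation up to constant factors for every number of one-way arcs, with and without JUMP. For larger $\delta$, the bound of BackMC survives $c_0\delta^2$ one-way arcs, and for $C_0\delta^2\le k\le n$ we have determined the complexity up to polylogarithmic factors.

Three questions remain open: the behavior inside the window $c_0\delta^2<k<C_0\delta^2$, the range $k>n$ when $\delta$ grows, and whether the logarithmic factors in the running time can be removed.

## References

[1] H. Wang. Revisiting local PageRank estimation on undirected graphs: simple and optimal. KDD 2024. arXiv:2409.08978.

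[2] H. Wang, Z. Wei, J.-R. Wen, M. Yang. Revisiting local computation of PageRank: simple and optimal. STOC 2024. arXiv:2403.12648.

[3] M. Bressan, E. Peserico, L. Pretto. Sublinear algorithms for local graph centrality estimation. FOCS 2018; SIAM J. Comput., 2023. arXiv:1404.1864.

[4] H. Wang, Z. Wei. Estimating single-node PageRank in $\tilde O(\min\{d_t,\sqrt m\})$ time. PVLDB, 2023. arXiv:2307.13162.

[5] T. C. Kwok, Z. Wei, M. Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891.

[6] C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843.

[7] M. Thorup, H. Wang, Z. Wei, M. Yang. PageRank centrality in directed graphs with bounded in-degree. arXiv:2508.01257.

[8] M. Thorup, H. Wang. Instance-optimality of bidirectional PageRank estimation. arXiv:2512.16087.

[9] C. Bertram, M. V. Jensen, M. Thorup, H. Wang, S. Yan. Estimating random-walk probabilities in directed graphs. arXiv:2504.16481.

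[10] F. Henning, R. van der Hofstad, N. Litvak. Power-law hypothesis for PageRank on undirected graphs. arXiv:2407.13730.

[11] D. Fogaras, B. Rácz, K. Csalogány, T. Sarlós. Towards scaling fully personalized PageRank: algorithms, lower bounds, and experiments. Internet Mathematics, 2005.

[12] P. Lofgren, S. Banerjee, A. Goel. Personalized PageRank estimation and search: a bidirectional approach. WSDM 2016.
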